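# Short Proofs of the Characterisations of Descriptive Generalisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freydenberger and Reidenbach have characterised the indexed families for which a descriptive pattern can be found in the limit from positive data. We give a short, self-contained proof of this theorem. Its harder direction follows from a single recursion that tests each finite sequence of examples once, and it needs neither a search for mind changes nor a locking sequence. The proof also covers arbitrary notions of a valid hypothesis, and hence Angluin's telltale theorem. The easier direction rests on an observation about least elements of converging sets. The same observation yields the second main theorem of Freydenberger and Reidenbach, which describes when their canonical strategy succeeds.

*Keywords:* Inductive inference, Descriptive generalisation, Pattern languages, Telltales, Telling sets

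## 1. Introduction

A learner in the model of Gold [9] reads the words of a language and must eventually settle on a description of exactly that language. In *descriptive generalisation*, introduced by Freydenberger and Reidenbach [7], it must instead settle on a pattern (cf. Angluin [1]) whose language is minimal among the admissible pattern languages containing the input.

The paper [7] has two main results. The first (Theorem 11, with its abstract version, Theorem 13) characterises the indexed families for which this task can be solved, and it extends the telltale theorem of Angluin [2]. The second (Theorem 25) characterises the languages on which a particular strategy, called Canon, succeeds. In the present paper, we prove both at full strength, without using any other result.

The main difficulty in the first theorem is to extract finite sets of characteristic words from a learner, and to do so effectively. The established tool is a *locking sequence* (Blum and Blum [4]; see Lange et al. [12] for a survey), i.e., an input after which no continuation within the language changes the hypothesis. Angluin [2] and Freydenberger and Reidenbach [7] construct one in stages. Each stage searches afresh for a continuation that changes the hypothesis, and the last search never terminates. Alternatively, one can first prove that a locking sequence exists, and then use a second construction to find the least one in the limit (cf. Fulk [8]). Recent work follows similar lines: Cipriani et al. [6] derive telltales from locking sequences, and Li et al. [13] use a chain of least erroneous extensions to study language generation. There are also topological characterisations (Baltag et al. [3]) and direct adversary arguments (Charikar et al. [5]), but these disregard computability and do not provide the effective procedures required here.

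Our simplification is to ask for less than a locking sequence. Since a learner is judged only by its limit, it suffices that *all but finitely many* continuations leave the hypothesis unchanged. Therefore, a continuation that has been tested never needs to be tested again, even if the input is extended later. One pass through the continuations both proves that the required sets exist and enumerates them, and every step of this pass terminates after two calls to the learner. The underlying diagonal argument is that of [2, 4], but we have not found this one-pass form in the literature.

For the converse, we keep the strategy of [2, 7], a variant of Gold's identification by enumeration, and shorten its verification. We determine the limit of the whole set of candidates instead of following the strategy's successive choices. This replaces the five thresholds and three claims used in [7]. Applied to Canon, it replaces the case analysis of the ways in which that strategy might fail to converge.

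## 2. Definitions

Let $\mathbb N:=\{0,1,2,\dots\}$. *Almost all* means all but finitely many, $\subset$ denotes proper inclusion, and $\lambda$ is the empty word. We fix an effectively given, finite or infinite alphabet $\Sigma$ and a disjoint set $X=\{x_1,x_2,\dots\}$ of variables.

A *pattern* is a nonempty string over $\Sigma\cup X$; it is *terminal-free* if it belongs to $X^+$. A *substitution* is a morphism $(\Sigma\cup X)^*\to\Sigma^*$ that fixes every letter of $\Sigma$. The *E-pattern language* of $\alpha$ consists of its images under all substitutions. For the *NE-pattern language*, no variable may be mapped to $\lambda$. We write $L(\alpha)$ for whichever of the two is under consideration.

Let $\mathrm{PAT}_\star$ be a class of E-pattern languages or of NE-pattern languages. A pattern $\delta$ is *descriptive* of $L\subseteq\Sigma^*$ if $L(\delta)$ is inclusion-minimal among the members of $\mathrm{PAT}_\star$ that contain $L$. The set of these patterns is denoted by $D(L)$.

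Finally, $(L_i)_{i\in\mathbb N}$ is an *indexed family* if "$w\in L_i$" is decidable from $w$ and $i$.

## 3. A Basic Observation

We say that sets $A_0,A_1,\dots$ *converge* to a set $A$ if each element of $A$ belongs to almost all $A_n$, and each other element belongs to only finitely many $A_n$.

**Lemma 1.** *Let $P$ be a totally ordered set in which every element has finitely many predecessors. If subsets $A_n$ of $P$ converge to $A\neq\emptyset$, then $\min A_n$ exists and equals $\min A$ for almost all $n$.*

*Proof.* For almost all $n$, the sets $A_n$ and $A$ agree on the finitely many elements $p\le\min A$. $\square$

## 4. Descriptive Generalisation of Indexed Families

We now recall the model, prove the first characterisation, and then consider arbitrary hypotheses.

### 4.1. The Model

A *segment* is a nonempty finite sequence of words, written $w_0\nabla\cdots\nabla w_m$ with a separator $\nabla\notin\Sigma$. It is a segment *over* $L$ if all its words belong to $L$. A *text* of $L$ is a function $t:\mathbb N\to\Sigma^*$ with range $L$. We put
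$$t^n:=t(0)\nabla\cdots\nabla t(n),\qquad t[n]:=\{t(0),\dots,t(n)\}.$$

A partial function $S$ from segments to patterns *converges to $\delta$ on $t$* if $S(t^n)=\delta$ for almost all $n$. It converges *correctly* if, in addition, $\delta\in D(L)$. A class of nonempty languages is *$\mathrm{PAT}_\star$-descriptively generalisable* if there is a partial computable $S$, called a *strategy*, such that for every text $t$ of a member of the class, all $S(t^n)$ are defined and $S$ converges correctly on $t$.

### 4.2. The Characterisation

The following is Theorem 11 of [7], with the implication in condition (ii) stated in contrapositive form.

**Theorem 2.** *Let $(L_i)_{i\in\mathbb N}$ be an indexed family of nonempty languages, and let $\mathrm{PAT}_\star$ be any class of pattern languages. The family is $\mathrm{PAT}_\star$-descriptively generalisable if and only if there are effective procedures $d$ and $f$ such that, on every input $i\in\mathbb N$:*

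*(i) $d$ enumerates patterns $d_{i,0},d_{i,1},\dots$, almost all of which equal one pattern $\delta_i\in D(L_i)$;*

*(ii) $f$ enumerates a finite set $F_i\subseteq L_i$ such that $\delta_i\in D(L_j)$ for every $j$ with $F_i\subseteq L_j\subseteq L_i$.*

As usual, $f$ need not halt after it has enumerated $F_i$.

*Proof.* *If.* Let $F_k^{(n)}$ be the part of $F_k$ that $f$ enumerates within $n$ steps. On input $t^n$, our strategy computes
$$A_n:=\{k\le n\mid F_k^{(n)}\subseteq t[n]\subseteq L_k\}$$
and outputs $d_{k,n}$, where $k:=\min A_n$, or $k:=0$ if $A_n$ is empty.

Let $t$ be a text of $L_j$, and fix any $k$. As $F_k$ is finite, the first inclusion is, for almost all $n$, equivalent to $F_k\subseteq L_j$. The second is, for almost all $n$, equivalent to $L_j\subseteq L_k$. Hence the sets $A_n$ converge to
$$A:=\{k\mid F_k\subseteq L_j\subseteq L_k\},$$
which contains $j$. By Lemma 1 and (i), the strategy converges to $\delta_{\min A}$. By (ii), this pattern belongs to $D(L_j)$.

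*Only if.* Let $S$ be a strategy for the family. Given $i$, use the membership test to list all segments over $L_i$ as $s_0,s_1,s_2,\dots$. Each of them begins a text of $L_i$, so $S$ is defined on all of them. We can therefore compute, uniformly in $i$, the segments $\sigma_0:=s_0$ and
$$
\sigma_{n+1}:=
\begin{cases}
\sigma_n & \text{if } S(\sigma_n\nabla s_n)=S(\sigma_n),\\
\sigma_n\nabla s_n\nabla s_{n-1}\nabla\cdots\nabla s_0 & \text{otherwise.}
\end{cases}
\tag{1}
$$
Let $d_{i,n}:=S(\sigma_n)$, and let $f$ enumerate the set $F_i\subseteq L_i$ of all words that occur in some $\sigma_n$.

Suppose that the second case of (1) applies infinitely often. Then the $\sigma_n$ grow into an infinite sequence over $L_i$ that contains every $s_m$, and hence into a text of $L_i$. This text has arbitrarily long initial segments $\sigma_n$ and $\sigma_n\nabla s_n$ on which $S$ differs, contradicting the convergence of $S$.

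Thus, from some $n$ onwards, the first case applies and $\sigma_n$ is a fixed segment $\sigma$. Consequently, $F_i$ is the finite set of words in $\sigma$, almost all $d_{i,n}$ equal $\delta_i:=S(\sigma)$, and
$$S(\sigma\nabla s)=\delta_i\quad\text{for almost all segments $s$ over $L_i$.}\tag{2}$$

Now let $F_i\subseteq L_j\subseteq L_i$, and let $t$ be a text of $L_j$. Then $\sigma$ followed by $t$ is also a text of $L_j$. Since $t^0,t^1,\dots$ are distinct segments over $L_i$, statement (2) shows that $S$ converges to $\delta_i$ on this text. Hence $\delta_i\in D(L_j)$. This proves (ii), and the case $j=i$ completes (i). $\square$

The segment $\sigma$ in this proof need not be a locking sequence:

**Example 3.** Let $L_i=\{\mathtt a\}$, let $s_n$ consist of $n+1$ copies of the word $\mathtt a$, and admit all E-pattern languages. Let $S$ output $x_1$ on segments of three or five words, and the descriptive pattern $\mathtt a$ otherwise. The second case of (1) applies only for $n=1$, so $\sigma$ consists of four words. Then $S(\sigma\nabla s_0)\ne S(\sigma)$, which is an exception permitted by (2).

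### 4.3. Arbitrary Hypotheses

Let $\mathrm{HYP}$ assign to each index $i$ an arbitrary set $\mathrm{HYP}(i)\subseteq\mathbb N$ of valid hypotheses. The family $(L_i)_{i\in\mathbb N}$ is *inferable with respect to* $\mathrm{HYP}$ if there is a partial computable function from segments to $\mathbb N$ that, for every $i$ and every text $t$ of $L_i$, is defined on all $t^n$ and converges on $t$ to an element of $\mathrm{HYP}(i)$. We obtain Theorem 13 of [7]:

**Theorem 4.** *An indexed family $(L_i)_{i\in\mathbb N}$ of nonempty languages is inferable with respect to $\mathrm{HYP}$ if and only if one can enumerate, effectively in $i$,*

*(i) a sequence of numbers, almost all of which equal one number $\eta_i\in\mathrm{HYP}(i)$, and*

*(ii) a finite set $F_i\subseteq L_i$ such that $\eta_i\in\mathrm{HYP}(j)$ for every $j$ with $F_i\subseteq L_j\subseteq L_i$.*

*Proof.* The proof of Theorem 2 only copies hypotheses and tests them for equality, and it uses no property of the sets $D(L_j)$. It therefore applies verbatim with numbers in place of patterns, $\eta_i$ in place of $\delta_i$, and $\mathrm{HYP}(j)$ in place of $D(L_j)$. $\square$

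For $\mathrm{HYP}(i):=\{k\mid L_k=L_i\}$, condition (i) is met by $\eta_i:=i$, and (ii) says that no $j$ satisfies $F_i\subseteq L_j\subset L_i$. This is Angluin's theorem [2].

## 5. Terminal-Free E-Pattern Languages

From now on, $|\Sigma|\ge2$, and $\mathrm{PAT}_\star$ is the class $\mathrm{ePAT}_{\mathrm{tf},\Sigma}$ of E-pattern languages of terminal-free patterns. All these languages contain $\lambda$, so every descriptive pattern belongs to $X^+$.

### 5.1. Two Tools

First, descriptiveness passes to larger languages as long as the pattern covers them (cf. Lemma 15 of [7]):
$$\delta\in D(K)\ \text{ and }\ K\subseteq K'\subseteq L(\delta)\quad\Longrightarrow\quad\delta\in D(K').\tag{3}$$
Indeed, $K'\subseteq L(\alpha)\subset L(\delta)$ would imply $K\subseteq L(\alpha)\subset L(\delta)$.

Second, we order $X^+$ by length and then lexicographically, where $x_1<x_2<\cdots$. In this well-order, a pattern can have infinitely many predecessors. We therefore apply Lemma 1 to the set $P$ of those patterns $\alpha\in X^+$ whose variables are among $x_1,\dots,x_{|\alpha|}$; this set has finitely many members of each length. Renumbering the variables of a pattern as $x_1,x_2,\dots$, preserving their order, yields a member of $P$ that has the same language and is not larger. Hence every nonempty set of patterns that is closed under renaming has its minimum in $P$.

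### 5.2. Convergence of the Canonical Strategy

Following [7], we define
$$\mathrm{Canon}(t^n):=\min D(t[n])$$
whenever $D(t[n])\neq\emptyset$. A *telling set* for $L$ is a finite set $K\subseteq L$ with $D(K)\cap D(L)\ne\emptyset$. The next statement is Theorem 25 of [7].

**Theorem 5.** *Let $t$ be any text of a language $L\subseteq\Sigma^*$. Then $\mathrm{Canon}$ converges correctly on $t$ if and only if there is a telling set for $L$.*

*Proof.* *Only if.* If $\mathrm{Canon}(t^n)\in D(L)$ for even one $n$, then $t[n]$ is a telling set.

*If.* Let $T$ be the set of those $\delta\in D(L)$ that are also descriptive of some finite subset of $L$. By assumption, $T\ne\emptyset$.

Let $\delta\in T$ be descriptive of the finite set $K\subseteq L$. For almost all $n$, we have $K\subseteq t[n]\subseteq L(\delta)$, and so $\delta\in D(t[n])$ by (3). Conversely, let $\delta\in D(t[n])$ for infinitely many $n$. Then $L\subseteq L(\delta)$, so (3) gives $\delta\in D(L)$, and therefore $\delta\in T$.

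Thus the sets $D(t[n])$ converge to $T$. All these sets are closed under renaming, so Lemma 1, applied to their intersections with $P$, shows that Canon converges to $\min T\in D(L)$. $\square$

The proof also identifies the limit as $\min T$, which does not depend on the text.

### 5.3. The Class of Languages with Telling Sets

Theorem 5 does not involve the computability of Canon. For completeness, we verify it here, using the deletion argument of Jiang et al. [10], as in [7]. Only at this point do we need an external result: by Jiang et al. [11], if $|\Sigma|\geq 2$ and $\alpha,\beta\in X^+$, then $L(\alpha)\subseteq L(\beta)$ holds exactly when some morphism $X^*\to X^*$ maps $\beta$ to $\alpha$. In particular, this inclusion is decidable.

**Corollary 6.** *The class of all nonempty languages over $\Sigma$ that have a telling set is $\mathrm{ePAT}_{\mathrm{tf},\Sigma}$-descriptively generalisable.*

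*Proof.* Let $K$ be a finite set of words of total length $c\ge1$, and let
$$Q:=\{\beta\in P\mid |\beta|\le c,\ K\subseteq L(\beta)\}.$$
This set is finite and contains $x_1$. It can be computed by trying all factors of words in $K$ as images of the variables.

Given $\alpha\in X^+$ with $K\subseteq L(\alpha)$, choose for each word of $K$ a substitution that produces it from $\alpha$, and delete the variables that all these substitutions erase. Every remaining position contributes a letter to some word of $K$, so between $1$ and $c$ positions remain. After renumbering, we obtain a $\beta\in Q$ with $L(\beta)\subseteq L(\alpha)$.

Hence $D(K)\cap Q$ consists precisely of those members of $Q$ whose languages are inclusion-minimal within $Q$. This set is nonempty and computable. It contains $\min D(K)$, since this pattern lies in $P$ and is no longer than any other member of $D(K)$.

Thus Canon is defined and computable whenever $t[n]\ne\{\lambda\}$. If we output $x_1$ in the remaining case, we obtain a total strategy, and Theorem 5 shows that it generalises the class. $\square$

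A convention for $\{\lambda\}$ is necessary, although it is omitted in [7]. Every $\delta\in X^+$ satisfies $L(\delta\delta)\subset L(\delta)$, because the length of a shortest nonempty word doubles, and so $D(\{\lambda\})=\emptyset$.

## 6. Conclusion and Further Directions

We have derived both main theorems of [7] from the recursion (1) and from Lemma 1. The recursion suffices because convergence tolerates finitely many exceptional continuations. The lemma suffices because both strategies select the least element of a converging set of candidates.

The proofs apply beyond their original setting. The *only if* direction of Theorem 2 needs only a uniform enumeration of the languages, rather than a membership test. The proof of Theorem 5 works for any class of descriptors that is ordered so that each has finitely many predecessors. It would be interesting to know for which other learning criteria property (2) can take the place of a locking sequence.
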